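# Locating the Potential Support Vectors in High-Dimensional Separable Classification Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—An example in a separable training set is a Potential Support Vector (PSV) if some future data can turn it into a Support Vector. Linear programming recognizes PSVs one at a time, but does not tell where they lie or how many there are. We answer both questions when the inputs follow an arbitrary log-concave distribution on $\mathbb R^d$, with $d$ large, and are labeled by a hyperplane that leaves a fixed fraction of the mass on each side. For every sample size $n$, with overwhelming probability the PSVs are the examples in a slab around that hyperplane, whose width we determine up to a factor $1+o(1)$. For $n\gg d^{3/2}$ their number is $(\sqrt{2\pi/3}+o(1))\,d^{3/2}$, whatever the distribution. Consequently, one training step followed by a sort returns a subset that is lossless against all future data and has asymptotically minimal size. We also determine which groups of examples can become Support Vectors together, and thereby prove a conjecture of Kabluchko on Poisson zero cells.**

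***Index Terms*—Support Vector Machines, Potential Support Vectors, Lossless data reduction, Log-concave distributions, Universality, Random polytopes.**

## I. Introduction

A Support Vector Machine (SVM) depends only on its Support Vectors (SVs). If it must later be retrained on more data, however, other examples may become relevant. Varagnolo, Del Favero, Dinuzzo, Schenato and Pillonetto [1] called these examples Potential Support Vectors (PSVs) and characterized each of them by a Linear Program (LP). They also warned that discarding examples by their distance from the Optimal Separating Hyperplane (OSH), in the spirit of [2], can lose information.

The usefulness of lossless reduction depends on the number of PSVs, which has been studied under other names. For a uniformly chosen separable labeling, Cover [3] found about $2d$ indispensable examples on average. For labels given by a fixed hyperplane, the number is essentially the version space compression set size of [4], [5]. For homogeneous separators and isotropic log-concave inputs, combining [5] with [6] bounds it by $d^{3/2}$ times logarithmic factors in $n$ and $d$. Sharp results have required rotational symmetry. In that case the limit $n\to\infty$ is described by the zero cell of an isotropic Poisson hyperplane process [7], [8], and Kabluchko [9] showed that its expected number of facets is asymptotic to $\sqrt{2\pi/3}\,d^{3/2}$. He left open whether the number concentrates around its mean.

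None of these results identifies the examples involved. We thus consider the following:

**Question 1** Which examples of a random high-dimensional dataset must be kept, and can they be found without testing each of them?

We answer it for all log-concave input distributions, with no assumption of symmetry, isotropy or independence of the coordinates. The PSVs fill a slab of explicit width. Distance from the OSH is therefore an asymptotically optimal discarding criterion, provided that the cut is made at the right place. For $n\gg d^{3/2}$, keeping the nearest $1.45\,d^{3/2}$ examples is lossless, while every rule that keeps only $1.44\,d^{3/2}$ examples loses information.

The main step is to show that a random LP has asymptotically the same value for log-concave and for Gaussian constraints. We use leave-one-out expansions in the style of El Karoui [10] and Lindeberg's replacement method. The universality theorems of [11] and [12] assume, respectively, independent coordinates and nearly Gaussian projections along all admissible parameters. Neither assumption holds here, and for general designs universality can fail [13]. We prove that the optimizer satisfies a Poincaré inequality and has a small mean. We then apply a central limit theorem for inner products, a variant of that of Jiang, Lee and Vempala [14], which we derive from the Stein kernels of [15]. The value of the constant is taken from [9].

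Sec. II collects notation and known facts, and Sec. III describes the problem. Sec. IV characterizes the PSVs and Sec. V gives the reduction algorithm. Sec. VI treats unbalanced classes and zero cells, and Sec. VII concludes. Proofs are in the Appendix.

## II. Notation

We use the following conventions:

- $d$ is the input dimension, $p:=d-1$, $L:=\log d$, and $\kappa:=\sqrt{2\pi/3}\approx1.447$;
- $\|\cdot\|$ is the Euclidean or operator norm, and *isotropic* means centered with identity covariance;
- $C,c>0$ are constants that may change from line to line and depend only on the parameters $\beta$ and $k$ introduced below;
- asymptotic notation refers to $d\to\infty$, uniformly in the sample size and in the distribution, and $\tilde O(\cdot)$ hides a fixed power of $L$;
- an event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-K})$ for every fixed $K$.

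We rely on the following published facts.

- **(F1)** [18] Log-concavity is preserved by affine maps, marginals, independent sums and conditioning on convex sets. A real log-concave variable of unit variance has density at most $1$, exceeds its mean with probability at least $1/e$, and deviates from it by more than $s$ with probability at most $Ce^{-cs}$. An isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c\|x\|}$.
- **(F2)** [16] A log-concave $X\in\mathbb R^p$ satisfies the Poincaré inequality $\operatorname{Var}\varphi(X)\le C_P\,\mathbb E\|\nabla\varphi(X)\|^2$ with $C_P\le C\|\operatorname{Cov}X\|\log p$. This inequality tensorizes and gives exponential tails [19]. Hence an $A$-Lipschitz function of independent log-concave vectors with bounded covariances is w.o.p. within $\tilde O(A)$ of its mean.
- **(F3)** (The $\varepsilon$-net theorem [20].) Let $X_1,\dots,X_N\in\mathbb R^d$ be i.i.d. with $\mathbb P(v^TX_1\ge c)\ge c$ for every unit $v$. With probability at least $1-C^de^{-c'N}$, every $v$ has an index $i$ with $v^TX_i\ge c\|v\|$.
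- **(F4)** [17, Thm. 3.3] Let $X_1,\dots,X_m\in\mathbb R^p$ be independent and centered, with $\mathbb P(|e^TX_i|>s)\le Ce^{-cs}$ for every unit $e$, and let $j\le\min(m,p)$. Outside an event of probability $Ce^{-c\sqrt j}+2\,\mathbb P(\max_i|\|X_i\|^2/p-1|\ge1/4)$, every unit $\alpha$ with at most $j$ nonzero entries satisfies
$$\Big|\tfrac1p\big\|\textstyle\sum_i\alpha_iX_i\big\|^2-1\Big|\le\tfrac14+C\sqrt{j/p}\,\log\big(em\sqrt p/j^{3/2}\big).$$
- **(F5)** [9, Thm. 1.4] Let $N_k$ be the number of faces of codimension $k$ of the zero cell (the cell containing the origin) of a stationary isotropic Poisson hyperplane process in $\mathbb R^p$. For fixed $k$,
$$\mathbb EN_k\sim\pi_k\frac{(\kappa p^{3/2})^k}{k!},\qquad \pi_k:=\frac{\pi^{k/2}}{2^k\,\Gamma(k/2+1)}.\tag{1}$$

## III. Linear Classification and Lossless Reduction

Let $\mathcal D=\{(x_i,y_i)\}_{i\le n}\subset\mathbb R^d\times\{\pm1\}$. An affine function $g$ is *feasible* if $y_ig(x_i)\ge1$ for all $i$, and is *tight* at $i$ if equality holds. The dataset is *separable* if a feasible $g$ exists. When both classes are present, the OSH is given by the feasible $g$ that minimizes $\|\nabla g\|$, and the SVs are the examples at which it is tight. A *continuation* of $\mathcal D$ is a finite set $\mathcal D^*$ such that $\mathcal D\cup\mathcal D^*$ is separable and contains both classes.

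**Definition 2** A subset of $\mathcal D$ is a *potential support set* if all its elements are SVs of $\mathcal D\cup\mathcal D^*$ for some continuation $\mathcal D^*$. An example is a *PSV* if it forms such a set by itself. A subset $\mathcal S$ is *lossless* if $\mathcal S\cup\mathcal D^*$ and $\mathcal D\cup\mathcal D^*$ have the same OSH for every continuation. An example is *essential* if, for some continuation, it is misclassified by the OSH of $\mathcal S\cup\mathcal D^*$ whenever $\mathcal S\subset\mathcal D$ omits it.

The following construction comes from [1, Prop. 5]. Given a nonconstant feasible $g$, add two examples $(x^\pm,\pm1)$ with
$$g(x^\pm)=\pm1,\qquad x^+-x^-=2\nabla g/\|\nabla g\|^2.\tag{2}$$
They force the gradient of every feasible function to have norm at least $\|\nabla g\|$, so $g$ becomes the OSH. Thus a set is a potential support set exactly when some nonconstant feasible function is tight on it.

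Deleting examples that are not SVs leaves the OSH unchanged. Hence every subset containing all PSVs is lossless. Conversely, every lossless subset contains all essential examples.

**Assumption 3** The inputs are independent copies of a vector $x$ with a log-concave density on $\mathbb R^d$. The labels are $y_i=\operatorname{sign}t(x_i)$ for an affine function $t$. Each label has probability at least a fixed $\beta>0$.

No distributional assumption is made on future data. We write $t=t(x)$ and $t_i=t(x_i)$, and scale $t$ to unit variance. With $f$ the density of $t$, set
$$\tau:=\frac{\kappa\,d^{3/2}}{2nf(0)}.\tag{3}$$
Assumption 3 is in force in Secs. IV and V.

## IV. Location of the Potential Support Vectors

### A. The shape of the version space

We first choose coordinates in which the inputs near the boundary are almost isotropic.

**Lemma 4** There are affine coordinates $(z,t)\in\mathbb R^p\times\mathbb R$ such that:

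(i) for every unit $e$, the density of $(e^Tz,t)$ at $(s,r)$ is at most $Ce^{-c(|s|+|r|)}$;

(ii) $c\le f(0)\le1$, and $f(r)=f(0)(1+O(|r|))$ for $|r|\le c$;

(iii) for $|r|\le c$, the law of $z$ given $t=r$ is log-concave, and its mean and covariance are within $O(|r|^{1/3})$ of $0$ and $I$ in norm.

Put $a:=(z,1)\in\mathbb R^d$. The classifiers $t-v^Ta$ that are weakly consistent with $\mathcal D$ form the polyhedron
$$\mathcal Z:=\{v\in\mathbb R^d:\ y_iv^Ta_i\le|t_i|\ \text{ for all }i\}.\tag{4}$$

**Lemma 5** If $n\ge d^{7/5}/2$, then w.o.p. $\|v\|\le Cd/n$ on $\mathcal Z$, and every feasible function has the form $(t-v^Ta)/\eta$ with $v\in\mathcal Z$ and $0<\eta\le Cd/n$.

The next result says that $\mathcal Z$ has almost the same extent in every direction that resembles a data point.

**Proposition 6** Let $n\ge d^{7/5}/2$ and $|\omega|\le C$. Let $u_0\in\mathbb R^p$ be log-concave and independent of $\mathcal D$, with
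$$\|\mathbb E\,u_0u_0^T\|\le C,\qquad\big|\mathbb E\|u_0\|^2-p\big|\le p^{7/8}.\tag{5}$$
Then w.o.p. $\max_{v\in\mathcal Z}v^T(u_0,\omega)=(1+o(1))\,\tau$.

### B. The slab in the input space

The following is our main result.

**Theorem 7** Fix $\varepsilon\in(0,1)$ and $k\ge1$. For every $n$, w.o.p. the following hold simultaneously for all examples and all sets $I$ of $k$ examples:

1. if $|t_i|\le(1-\varepsilon)\tau$, example $i$ is a PSV and is essential;
2. if $|t_i|\ge(1+\varepsilon)\tau$, example $i$ is not a PSV;
3. $I$ is a potential support set if $(\sum_{i\in I}t_i^2)^{1/2}\le(1-\varepsilon)\tau$, and is not one if $(\sum_{i\in I}t_i^2)^{1/2}\ge(1+\varepsilon)\tau$.

**Corollary 8** Fix $\varepsilon\in(0,1)$. W.o.p. the number of PSVs and the minimal size of a lossless subset are both within a factor $1\pm\varepsilon$ of $n\,\mathbb P(|t|\le\tau)$. If $n\ge C_\varepsilon d^{3/2}$, both are w.o.p. within a factor $1\pm\varepsilon$ of $\kappa d^{3/2}$.

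Thus almost nothing can be discarded while $n\ll d^{3/2}$. For Gaussian inputs and a hyperplane through the mean, the fraction that must be kept is asymptotic to $\operatorname{erf}\big(\pi d^{3/2}/(\sqrt6\,n)\big)$.

## V. Computation of a Nearly Minimal Lossless Subset

The function $t$ and the width $\tau$ are unknown to the learner. The OSH estimates both well enough.

**Algorithm 1** Lossless reduction with tolerance $\varepsilon$

1. If $n<d^{7/5}$, return $\mathcal D$.
2. Train the SVM and compute the distances $\delta_i$ of the inputs from the OSH.
3. Let $\delta_{(q)}$ be the $q$-th smallest distance, where $q=\lceil d^{5/4}\rceil$.
4. Return the examples with $\delta_i\le(1+\varepsilon)\,\kappa\,d^{1/4}\delta_{(q)}$.

**Theorem 9** Fix $\varepsilon\in(0,1/4)$. W.o.p. the output of Alg. 1 contains every PSV, and is therefore lossless. Its size is w.o.p. at most $1+C\varepsilon$ times the minimal size of a lossless subset. If $n\ge C_\varepsilon d^{3/2}$, then w.o.p. the $\lceil(1+\varepsilon)\kappa d^{3/2}\rceil$ examples nearest to the OSH form a lossless subset, while no subset of fewer than $(1-\varepsilon)\kappa d^{3/2}$ examples does.

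After training, the algorithm takes $O(nd)$ operations and a sort, in place of the $n$ LP tests of [1]. It needs no knowledge of the distribution and no whitening of the inputs.

## VI. Extensions to Unbalanced Classes and to Zero Cells

For large samples the count does not require balanced classes.

**Corollary 10** For all $\varepsilon,K>0$ there is $d_0$ with the following property. Let $d\ge d_0$, and take any log-concave density on $\mathbb R^d$ and any hyperplane that gives both classes positive probability. For all sufficiently large $n$, with probability at least $1-d^{-K}$ the number of PSVs is within a factor $1\pm\varepsilon$ of $\kappa d^{3/2}$.

Kabluchko noticed that the constant $\pi_k$ in (1) is the volume of a ball of radius $1/2$, and described this as a coincidence. The constant is also the volume of the positive orthant of the unit ball, which is the region appearing in Thm. 7(3). The next statement proves [9, Conjecture 1.9] and settles the concentration question in [9, Open question 1.8] for the zero cell.

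**Corollary 11** In the setting of (F5), $N_k/\mathbb EN_k\to1$ in probability for each fixed $k$. The probability that $k$ distinct facets, chosen uniformly at random, meet in a face of codimension $k$ tends to $\pi_k$.

## VII. Conclusions

For high-dimensional log-concave data, the examples needed for exact retraining are those in a slab of explicit width, and a single trained SVM locates them. Once $n\gg d^{3/2}$, their number is asymptotically independent of both the sample size and the distribution.

The results are asymptotic in $d$, and the proof does not give a useful estimate of the dimension at which they become accurate. They also leave open nonlinear kernels, whose feature vectors are in general not log-concave, and nonseparable data.

## Appendix

**Proof (of Lemma 4)** Start with coordinates in which $(z,t-\mathbb Et)$ is isotropic. Chebyshev's inequality gives $|\mathbb Et|\le\beta^{-1/2}$, so (i) follows from (F1).

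Let $|r|\le\beta/2$. Since $f\le1$, each side of $r$ has mass at least $\beta/2$, of which at least $\beta/4$ lies in $[-C,C]$. By unimodality, $f\le f(r)$ on one of the two sides. Hence $f(r)\ge c$.

Fix a unit $e$, let $\phi$ be the density in (i), and put $G_\lambda(r):=\int e^{\lambda s}\phi(s,r)\,ds$. For $|\lambda|\le c$ and $|r|\le\beta/2$ we have $G_\lambda\le C$ and $G_\lambda G_{-\lambda}\ge f^2\ge c$. Thus $\log G_\lambda$ is bounded, and it is concave in $r$ by (F1). It is therefore $C$-Lipschitz on $|r|\le\beta/4$. Taking $\lambda=0$ gives (ii).

The cumulant generating function of $e^Tz$ given $t=r$ is $K_r(\lambda)=\log(G_\lambda(r)/G_0(r))$. It satisfies $|K_r-K_0|\le C|r|$, and by (i) its third derivative is bounded near $0$. Taylor expansion at $\lambda=\pm|r|^{1/3}$ shows that the conditional mean and variance are within $O(|r|^{1/3})$ of those at $r=0$.

At $r=0$ the mean is bounded and the variance lies in $[c,C]$, because the conditional density is at most $Ce^{-c|s|}$. All of this is uniform in $e$. We may therefore make the section $t=0$ isotropic by an affine map of $z$ with bounded shift, bounded linear part and bounded inverse. This preserves (i) and gives (iii). ■

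**Proof (of Lemma 5)** Condition an example on $|t|\le C_1d/n$, with $C_1$ a large constant, and let $v=(w,b)$ be a unit vector. By Lemma 4(ii), $yb\ge0$ with probability at least $1/3$. Given such a value of $t$, the log-concave variable $yv^Ta$ has mean at least $|b|-o(1)$ and standard deviation at least $\|w\|/2$. By (F1) it exceeds a constant with constant probability, and these constants do not depend on $C_1$.

W.o.p. at least $cC_1d$ examples satisfy the conditioning. For $C_1$ large, (F3) shows that w.o.p. every $v$ has an index $j$ with
$$|t_j|\le C_1d/n,\qquad y_jv^Ta_j\ge c\|v\|.$$
This bounds $\mathcal Z$. If $\gamma t-v^Ta$ is feasible, the same index gives $\gamma|t_j|\ge1$. So $\gamma\ge n/(C_1d)$ and $v/\gamma\in\mathcal Z$, and we take $\eta=1/\gamma$. ■

The proof of Prop. 6 needs four lemmas. In them, $G$ denotes an independent standard normal variable.

**Lemma 12** Let $X,W\in\mathbb R^p$ be independent with Poincaré constants $\tilde O(1)$, where $X$ is isotropic and $W$ is bounded and centered. Put $S=W^TX/\sqrt p$ and $\sigma^2=\mathbb E\|W\|^2/p$. If $\varphi$ has three bounded continuous derivatives, then
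$$|\mathbb E\varphi(S)-\mathbb E\varphi(\sigma G)|\le\tilde O(p^{-1/2})\big(\|\varphi''\|_\infty+\|\varphi'''\|_\infty\big).$$

**Proof** We construct a Stein kernel as in [15]. By the Poincaré inequality, the functional $\nabla h\mapsto\mathbb E[X_jh(X)]$ has norm $\tilde O(1)$ on $L^2$. The Riesz theorem thus gives a matrix $T=T(X)$ with $\mathbb E[Xh(X)]=\mathbb E[T\nabla h(X)]$ and $\mathbb E\|T\|_{\rm HS}^2=\tilde O(p)$.

Let $\Sigma=\operatorname{Cov}W$, so that $\|\Sigma\|=\tilde O(1)$. For $\psi$ with two bounded continuous derivatives,
$$p\,\mathbb E[S\psi(S)]=\mathbb E[W^TTW\,\psi'(S)],$$
$$\mathbb E[X^T\Sigma X\,\psi'(S)]=\mathbb E[\operatorname{tr}(T\Sigma)\,\psi'(S)]+p^{-1/2}\,\mathbb E[(\Sigma X)^TTW\,\psi''(S)].$$
The last term is $\tilde O(\sqrt p)\|\psi''\|_\infty$ by Cauchy–Schwarz. The Poincaré inequality for $W$, given $X$, yields $\mathbb E|W^TTW-\operatorname{tr}(T\Sigma)|=\tilde O(\sqrt p)$. The one for $X$ yields $\mathbb E|X^T\Sigma X-p\sigma^2|=\tilde O(\sqrt p)$. Hence
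$$|\mathbb E[S\psi(S)-\sigma^2\psi'(S)]|\le\tilde O(p^{-1/2})(\|\psi'\|_\infty+\|\psi''\|_\infty).$$

Now take $\psi(s)=\mathbb E\varphi'(\sqrt r\,s+\sqrt{1-r}\,\sigma G)$. The derivative in $r$ of $\mathbb E\varphi(\sqrt r\,S+\sqrt{1-r}\,\sigma G)$ equals $\mathbb E[S\psi(S)-\sigma^2\psi'(S)]/(2\sqrt r)$. Integrating over $r\in(0,1)$ proves the claim. ■

We next introduce a penalized LP. Put $m=\lceil pL^3\rceil$ and $M=L^{12}$. Fix a smooth convex $\chi$ with $\chi(s)=0$ for $s\le0$ and $\chi(s)=s-1$ for $s\ge2$, and let $\ell(s)=\chi(Ms)$.

Call independent log-concave vectors $u_0,\dots,u_m\in\mathbb R^p$ *admissible* if $u_0$ satisfies (5) and
$$\|\mathbb Eu_i\|\le p^{-1/8},\qquad\|\operatorname{Cov}u_i-I\|\le p^{-1/8}\qquad(i\ge1).$$
Let $\xi_i=u_i/\sqrt p$, and let $\bar u$ be the projection of $u_0$ onto the ball of radius $2\sqrt p$. By (F2), $\bar u=u_0$ w.o.p. For $\theta\in\mathbb R^m$ define
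$$V(\theta):=\max_wF(w),\qquad F(w):=\bar u^Tw-\frac{\|w\|^2}{2L}-\sum_{i=1}^m\ell(\xi_i^Tw-\theta_i).\tag{6}$$
Let $\nu(\theta)$ be the value of $\mathbb EV(\theta)$ when $u_1,\dots,u_m$ are standard Gaussian and $\bar u$ is a fixed vector of norm $\sqrt p$. Both $V$ and $\nu$ are concave in $\theta$ and $M$-Lipschitz in each coordinate.

**Lemma 13** For admissible vectors and fixed $\theta$ with $\|\theta\|_\infty\le L^4$, w.o.p. $V(\theta)=\nu(\theta)+\tilde O(p^{15/16})$.

**Proof** Let $w$ be the maximizer and $\alpha_i=\ell'(\xi_i^Tw-\theta_i)\in[0,M]$, so that
$$w/L=\bar u-\textstyle\sum_i\alpha_i\xi_i.\tag{7}$$
Write $F^{(i)},V^{(i)},w^{(i)}$ for the problem without the $i$-th penalty. Comparison with the point $0$ shows that $\|w\|$ and $\|w^{(i)}\|$ are always $\tilde O(\sqrt p)$.

*(a) Stability.* Let $B$ have columns $(\ell_i'')^{1/2}\xi_i$, where $\ell_i''=\ell''(\xi_i^Tw-\theta_i)$, and let $H=I/L+BB^T$. Differentiating (7) gives
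$$H\,\mathrm dw=\mathrm d\bar u-\textstyle\sum_i\alpha_i\,\mathrm d\xi_i-\sum_i\ell_i''\,(w^T\mathrm d\xi_i)\,\xi_i.$$
Since $\|H^{-1}\|\le L$ and $\|H^{-1}B\|\le\sqrt L$, the vector $w$ is an $\tilde O(1)$-Lipschitz function of $(u_0,\dots,u_m)$. The same holds for $w^{(i)}$, which by (F2) therefore has Poincaré constant $\tilde O(1)$.

Moreover, $w$ maximizes the strongly concave function $F^{(i)}(\cdot)-\alpha_i\xi_i^T(\cdot)$. Hence
$$\|w-w^{(i)}\|\le LM\|\xi_i\|,\qquad\xi_i^Tw\le S_i:=\xi_i^Tw^{(i)}.\tag{8}$$

*(b) The effect of one constraint.* Let $H_i=-\nabla^2F^{(i)}(w^{(i)})$ and $\gamma_i=\operatorname{tr}(H_i^{-1})/p\in[0,L]$. Both are independent of $u_i$. By (F1) and (F2), w.o.p. all $\|\xi_j\|\le2$, and
$$|\xi_j^T\xi_{j'}|=\tilde O(p^{-1/2})\quad(j\ne j'),\qquad|\xi_j^TH_i^{-1}\xi_i|=\tilde O(p^{-1/2})\quad(j\ne i).$$

On this event consider $\tilde w=w^{(i)}-\alpha_iH_i^{-1}\xi_i$. By Taylor's formula, the gradient of $F^{(i)}(\cdot)-\alpha_i\xi_i^T(\cdot)$ at $\tilde w$ is $\sum_{j\ne i}e_j\xi_j$ with scalars $e_j=\tilde O(1/p)$. Expanding its squared norm gives $\tilde O(p^{-1/2})$. Strong concavity then gives $\|w-\tilde w\|=\tilde O(p^{-1/4})$.

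Given the other vectors, $\xi_i^TH_i^{-1}\xi_i$ has mean $\gamma_i+\tilde O(p^{-1/8})$ and, by (F2), variance $\tilde O(1/p)$. Using (8) off the event above, we obtain
$$|\xi_i^Tw-S_i+\gamma_i\alpha_i|\le R_i,\qquad\mathbb ER_i^2=\tilde O(p^{-1/4}),$$
with one random variable $R_i$ valid for all real values of $\theta_i$.

Let $\ell_\gamma(s)=\min_r[\ell(r)+(s-r)^2/(2\gamma)]$, with $\ell_0=\ell$. Its derivative $\ell_\gamma'(s)$ is the unique solution $\alpha$ of $\alpha=\ell'(s-\gamma\alpha)$. Implicit differentiation shows that its first three derivatives are $\tilde O(1)$ and that $|\partial_\gamma\ell_\gamma|\le M^2/2$. It follows that
$$\alpha_i=\ell_{\gamma_i}'(S_i-\theta_i)+\tilde O(R_i).\tag{9}$$
We have $\partial V/\partial\theta_i=\alpha_i$, and $V=V^{(i)}$ when $\theta_i\ge S_i$. Also $\ell_\gamma$ vanishes on $(-\infty,0]$. Integrating (9) in $\theta_i$ and using $\mathbb ES_i^2=\tilde O(1)$, we get
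$$\mathbb E[V^{(i)}-V]=\mathbb E\,\ell_{\gamma_i}(S_i-\theta_i)+\tilde O(p^{-1/8}).\tag{10}$$

*(c) The mean of the optimizer is small.* Let $\mu=\mathbb Ew$, $A_i=\xi_i^T\mu$ and $U=w^{(i)}-\mu$. By (a), $\|\mathbb EUU^T\|=\tilde O(1)$. Also $\mathbb EA_i^2=\tilde O(1)$ and $|\mathbb EA_i|=\tilde O(p^{-1/8})$. Since $\ell_\gamma'$ is nondecreasing and $S_i=\xi_i^TU+A_i$,
$$\mathbb E[\ell_{\gamma_i}'(S_i-\theta_i)A_i]\ge\mathbb E[Q(u_i)A_i],\qquad Q(u):=\mathbb E\,\ell_{\gamma_i}'(u^TU/\sqrt p-\theta_i).$$

The derivative of $Q$ along a unit vector $e$ has absolute value at most $\tilde O(1)\,\mathbb E|e^TU|/\sqrt p=\tilde O(p^{-1/2})$. By (F2), $\operatorname{Var}Q(u_i)=\tilde O(1/p)$. As $0\le Q\le M$, this and (9) give $\mathbb E[\alpha_iA_i]\ge-\tilde O(p^{-1/8})$.

Multiply (7) by $\mu$ and take expectations. Since $\|\mathbb E\bar u\|\le C$, we find $\|\mu\|^2=\tilde O(p^{7/8})$. By (8), $\|\mathbb Ew^{(i)}\|=\tilde O(p^{7/16})$.

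*(d) Replacement.* Let $W=w^{(i)}-\mathbb Ew^{(i)}$, $\sigma^2=\mathbb E\|W\|^2/p$ and $X=(\operatorname{Cov}u_i)^{-1/2}(u_i-\mathbb Eu_i)$. By (c) and admissibility, $\mathbb E|S_i-W^TX/\sqrt p|=\tilde O(p^{-1/16})$. For fixed $\gamma$ define
$$\Delta_\gamma(W):=\mathbb E_X\,\ell_\gamma(W^TX/\sqrt p-\theta_i)-\mathbb E\,\ell_\gamma(\sigma G-\theta_i).$$
Its mean is $\tilde O(p^{-1/2})$ by Lemma 12. It is $M/\sqrt p$-Lipschitz in $W$, so $\mathbb E|\Delta_\gamma|=\tilde O(p^{-1/2})$. It is also $M^2$-Lipschitz in $\gamma$. A grid of mesh $p^{-1/4}$ on $[0,L]$ thus gives $\mathbb E\sup_\gamma|\Delta_\gamma|=\tilde O(p^{-1/4})$.

Since $X$ is independent of $(W,\gamma_i)$, equation (10) becomes
$$\mathbb EV=\mathbb EV^{(i)}-\mathbb E\,\ell_{\gamma_i}(\sigma G-\theta_i)+\tilde O(p^{-1/16}).$$
The two main terms do not involve the law of $u_i$. Replace $u_1,\dots,u_m$ one at a time by standard Gaussian vectors. Every intermediate family is admissible, so $\mathbb EV$ changes by $\tilde O(p^{15/16})$ in total.

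Rescaling $\bar u$ to norm $\sqrt p$ costs $\tilde O(p^{7/8})$ in expectation, by (5) and (F2). Rotational invariance then gives $\nu(\theta)$. Finally, $V$ is $\tilde O(\sqrt p)$-Lipschitz in $(u_0,\dots,u_m)$, so w.o.p. $V=\mathbb EV+\tilde O(\sqrt p)$. ■

We now return to hard constraints. Put $\theta^\circ_i=i/p$ and $\nu^*=\nu(\theta^\circ)$.

**Lemma 14** Let $s_1,\dots,s_m>0$ satisfy $|s_i-i/p|\le p^{-1/3}$. Let $y_1,\dots,y_m$ be independent signs with $|\mathbb Ey_i|\le p^{-1/3}$, and let $u_0,\dots,u_m$ be admissible given these signs. Then w.o.p.:

(a) if $\|w\|\le C\sqrt p$, $|b|\le C$ and $\xi_i^Tw+y_ib\le s_i$ for all $i\le m$, then $u_0^Tw\le\nu^*+o(p)$;

(b) some $w'$ with $\|w'\|\le5L\sqrt p$ satisfies $\xi_i^Tw'\le s_i$ for all $i\le m$, and $u_0^Tw'\ge\nu^*-o(p)$.

**Proof** (a) All penalties vanish at $w$ when $\theta=s-by$. Hence
$$\bar u^Tw\le V(s-by)+O(p/L)\le V(\theta^\circ-b'y)+o(p),$$
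where $b'$ is the multiple of $p^{-1/3}$ nearest to $b$. There are $O(p^{1/3})$ possible values of $b'$. For each, Lemma 13, applied given $y$, replaces $V$ by $\nu$. By concavity,
$$\mathbb E\nu(\theta^\circ-b'y)\le\nu(\theta^\circ-b'\mathbb Ey)\le\nu^*+o(p).$$
By the bounded differences inequality, $\nu(\theta^\circ-b'y)$ is w.o.p. within $\tilde O(\sqrt p)$ of its mean. A union bound finishes (a).

(b) Let $w$ solve (6) with $\theta=s$. By Lemma 13, w.o.p. $\bar u^Tw\ge V(s)\ge\nu^*-o(p)$. We correct the violations $r_i=(\xi_i^Tw-s_i)_+$.

Since $F(0)=0$, we have $\|w\|,\|w^{(i)}\|\le4L\sqrt p$, and the penalties sum to at most $8Lp$. As $\ell(r)\ge Mr-1$, this gives $\sum_ir_i\le(m+8Lp)/M$. By (8) and (F1), $\max_ir_i\le L^3$ w.o.p. Hence $\|r\|\le C\sqrt p\,L^{-3}$.

Let $\Xi$ have columns $\xi_i$ and let $j=\lfloor p/L\rfloor$. Apply (F4) to the vectors $u_i-\mathbb Eu_i$. The means change $\Xi$ by at most $\sqrt{m/p}\,p^{-1/8}=o(1)$ in norm. So w.o.p. $\|\alpha\|/2\le\|\Xi\alpha\|\le2\|\alpha\|$ whenever $\alpha$ has at most $2j$ nonzero entries.

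We extend this to all $\alpha\ge0$ by the block decomposition of [21]. The first block consists of the indices $1,\dots,j$ and those of the $j$ largest remaining entries. Split the other entries, in decreasing order, into blocks of size $j$. The norms of these later blocks sum to at most $J:=j^{-1/2}\sum_{i>j}\alpha_i$, so the first block has norm at most $2(\|\Xi\alpha\|+2J)$. Since $s_i\ge1/(2L)$ for $i>j$,
$$\|\alpha\|\le2\|\Xi\alpha\|+5J\le2\|\Xi\alpha\|+C_2L^{3/2}p^{-1/2}\,\alpha^Ts.\tag{11}$$

Put $\delta=C_2L^{3/2}p^{-1/2}\|r\|=O(L^{-3/2})$. With $\alpha$ ranging over probability vectors, the minimax theorem and (11) give
$$\min_{\|e\|\le2\|r\|}\max_i(\xi_i^Te+r_i-\delta s_i)=\max_\alpha\big(\alpha^Tr-2\|r\|\|\Xi\alpha\|-\delta\alpha^Ts\big)\le0.$$
For a minimizer $e$, the vector $w'=(w+e)/(1+\delta)$ satisfies all $m$ constraints. Also $\|w'-w\|=O(\sqrt{p/L})$, which gives the remaining claims. ■

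To identify $\nu^*$, let $s_1<s_2<\cdots$ be a Poisson process of rate $p$ on $(0,\infty)$, and let $u_0,u_1,\dots$ be independent standard Gaussian vectors. Then
$$\mathcal P:=\{w\in\mathbb R^p:\ u_i^Tw/\sqrt p\le s_i\ \text{ for all }i\ge1\}\tag{12}$$
is the zero cell of a stationary isotropic Poisson hyperplane process.

**Lemma 15** We have $\nu^*=(\kappa+o(1))p$. Moreover, w.o.p. $\|w\|\le C\sqrt p$ on $\mathcal P$, and $h:=\max_{w\in\mathcal P}u_0^Tw=(\kappa+o(1))p$.

**Proof** Apply (F3) to the constraints with $s_i\le cr$. It shows that $\mathcal P$ leaves the ball of radius $r\sqrt p$ with probability at most $C^pe^{-cpr}$. This gives the radius bound and shows that $h/p$ is bounded in $L^2$.

W.o.p. $s_1,\dots,s_m$ satisfy the hypothesis of Lemma 14. Part (a), with $b=0$ and auxiliary fair signs, gives $h\le\nu^*+o(p)$. Given $u_0$ and the first $m$ constraints, the expected number of later constraints violated by the vector $w'$ of part (b) is at most
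$$p\int_{s_m}^\infty Ce^{-cs/L}\,ds\le CpL\,e^{-cL^2}.$$
Thus $h=\nu^*+o(p)$ w.o.p., and by the $L^2$ bound also $\mathbb Eh=\nu^*+o(p)$.

The Mecke formula [22] gives $\mathbb EN_1=p\int_0^\infty\mathbb P(s<h/\sqrt p)\,ds=\sqrt p\,\mathbb Eh$. The claim follows from (F5) with $k=1$, since $\pi_1=1$. ■

**Proof (of Prop. 6)** Order the examples by increasing $|t_i|$. Put
$$\Lambda=\frac p{2nf(0)},\qquad s_i=|t_i|/\Lambda,\qquad u_i=y_iz_i,\qquad v=\Lambda\,(w/\sqrt p,\ b).$$
The constraints (4) become $\xi_i^Tw+y_ib\le s_i$. The objective becomes $\Lambda(u_0^Tw/\sqrt p+\omega b)$, and $\Lambda\kappa\sqrt p=(1+o(1))\tau$.

By Lemma 4(ii) and Chernoff's bound, w.o.p. $|t_m|=\tilde O(p^{-2/5})$ and $s_i=i/p+\tilde O(p^{-2/5})$ for $i\le m$. Condition on such values of the $|t_i|$. The signs are independent, with means $O(|t_i|)$ for $i\le m$. Given also the signs, $u_0,\dots,u_m$ are admissible by Lemma 4(iii), because $2/15>1/8$. So Lemma 14 applies.

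By Lemma 5, w.o.p. $\|w\|\le C\sqrt p$ and $|b|\le C$ on $\mathcal Z$. Lemmas 14(a) and 15 give the upper bound.

For the lower bound, take $v=\Lambda(w'/\sqrt p,0)$, with $w'$ from Lemma 14(b) chosen as a function of $u_0$ and the first $m$ examples. Then $\|v\|\le CLp/n$, while $|t_m|\ge cL^3p/n$. Given only $u_0$ and these $m$ examples, the others form an i.i.d. sample conditioned on $|t|>|t_m|$, an event of probability at least $1/2$. By Lemma 4(i), the expected number of their constraints that $v$ violates is at most
$$Cn\int_{|t_m|}^\infty e^{-cr/\|v\|}\,dr\le CLp\,e^{-cL^2}.$$
Hence $v\in\mathcal Z$ w.o.p. ■

**Proof (of Thm. 7)** Assume first that $n\ge d^{7/5}$. Let $\rho=d^2/n$, so that $\rho>\tau$ for large $d$.

*(a) Distant examples.* On the event of Lemma 5, a PSV satisfies $|t_i|\le(Cd/n)(1+\|a_i\|)$. If also $|t_i|>\rho$, some coordinate of $z_i$ exceeds $cn|t_i|/d^{3/2}$ in absolute value. By Lemma 4(i), the expected number of examples with these last two properties is at most
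$$Cnp\int_\rho^\infty e^{-cnr/d^{3/2}}\,dr\le Cd^{5/2}e^{-c\sqrt d}.$$
So w.o.p. every PSV has $|t_i|\le\rho$.

*(b) The law of a near example.* Given $|t|\le\rho$, the vector $z$ is log-concave. Since $\mathbb P(|t|\le\rho)\ge c\min(\rho,1)$, Lemma 4(i) gives $\|\mathbb Ezz^T\|\le C$ under this law. We claim that also $\mathbb E\|z\|^2=p+O(p^{5/6})$.

For $\rho\le p^{-1/2}$ this follows from Lemma 4(iii). Otherwise the thinner slab $|t|\le p^{-1/2}$ has conditional probability at least $cp^{-1/2}$. By (F2), $\operatorname{Var}\|z\|=\tilde O(1)$. So on the thinner slab, $\|z\|$ is within $\tilde O(p^{1/4})$ of $\mathbb E\|z\|$ in root mean square. The first case then gives $\mathbb E\|z\|=\sqrt p+O(p^{1/3})$, and the claim follows.

*(c) Projections of the version space.* Fix a set $I$ of $k$ indices and condition on $|t_i|\le\rho$ for $i\in I$. Let $\mathcal Z_I$ be the polyhedron (4) of the other $n-k$ examples, and put
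$$\mathcal Q_I:=\{(v^Ta_i)_{i\in I}:v\in\mathcal Z_I\}\subset\mathbb R^k.$$
For a unit $\lambda\in\mathbb R^k$, the vector $u_0=\sum_i\lambda_iz_i$ is log-concave, and it satisfies (5) by (b). By Prop. 6 with $\omega=\sum_i\lambda_i$, the support function of $\mathcal Q_I$ at $\lambda$ is $(1+o(1))\tau$ w.o.p.

Apply this on a sufficiently fine finite net of the sphere, depending only on $k$ and $\varepsilon$. With $\mathbb B$ the unit ball of $\mathbb R^k$, convexity gives w.o.p.
$$(1-\varepsilon/2)\tau\,\mathbb B\subset\mathcal Q_I\subset(1+\varepsilon/2)\tau\,\mathbb B.\tag{13}$$
The expected number of sets $I$ that satisfy the conditioning is at most $(2n\rho)^k=(2d^2)^k$, whatever $n$ is. Hence w.o.p. (13) holds for all of them.

*(d) Necessity.* Let $I$ be a potential support set. By (a), (13) applies to it. By Lemma 5, some $(t-v^Ta)/\eta$ with $v\in\mathcal Z$ and $0<\eta\le Cd/n$ is tight on $I$. Thus $t_I-\eta y_I\in\mathcal Q_I$. Since $\eta=o(\tau)$, we get $\|t_I\|<(1+\varepsilon)\tau$.

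*(e) Sufficiency.* Let $\|t_I\|\le(1-\varepsilon)\tau$ and take any $\zeta\in\mathbb R^k$. For small $\eta>0$, (13) gives $v\in(1-\varepsilon/4)\mathcal Z_I$ with $t_i-v^Ta_i=\eta\zeta_i$ for $i\in I$. For $j\notin I$ we have
$$y_j(t_j-v^Ta_j)\ge\varepsilon|t_j|/4\ge\eta$$
if $\eta$ is small enough. So $g=(t-v^Ta)/\eta$ is nonconstant, is feasible outside $I$, and takes the values $\zeta_i$ on $I$. The choice $\zeta=y_I$ shows that $I$ is a potential support set.

For $I=\{i\}$, choose instead $\zeta_i=-y_i/4$ and let $\mathcal D^*$ be the pair (2). The function $g+y_i/2$ strictly separates $\mathcal D\cup\mathcal D^*$, so $\mathcal D^*$ is a continuation. Whenever $\mathcal S$ omits example $i$, the OSH of $\mathcal S\cup\mathcal D^*$ is $g$, which misclassifies that example. Hence it is essential. Applying (c)–(e) to sets of sizes $1$ and $k$ proves all three assertions.

*(f) Small samples.* If $n<d^{7/5}$, extend $\mathcal D$ to a sample of size $\lceil d^{7/5}\rceil$. For both sample sizes $\tau\ge cd^{1/10}$, while w.o.p. all $|t_i|\le L^2$. So in the larger sample every example is an essential PSV and every set of $k$ examples is a potential support set. These properties pass to $\mathcal D$, and the negative assertions are vacuous. ■

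**Proof (of Cor. 8)** Apply Thm. 7 with a tolerance $\varepsilon'\le1/2$. Both quantities lie between the numbers of examples in the two slabs $|t|\le(1\pm\varepsilon')\tau$. By Lemma 4, $f(r)\le Ce^{-c|r|}$ and $\mathbb P(|t|\le\tau)\ge c\min(\tau,1)$. Therefore
$$\mathbb P(|t|\le(1\pm\varepsilon')\tau)=(1+O(\varepsilon'))\,\mathbb P(|t|\le\tau).\tag{14}$$
For $n\ge d^{7/5}$ the two counts are binomial with means at least $d$, so Chernoff's bound applies. For smaller $n$, both counts equal $n$ w.o.p. and $\mathbb P(|t|\le\tau)=1-o(1)$. Taking $\varepsilon'$ small gives the first claim. The second follows because $n\,\mathbb P(|t|\le\tau)=\kappa d^{3/2}(1+O(\tau))$ for $\tau\le c$. ■

**Proof (of Thm. 9)** For $n<d^{7/5}$ all examples are essential w.o.p., so assume $n\ge d^{7/5}$. By Lemma 5, the OSH has equation $t=v_*^Ta$ with $\|v_*\|\le Cd/n$. The algorithm is unaffected by a common factor in the distances, so we may take $\delta_i=|t_i-v_*^Ta_i|$.

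Let $v^{(i)}$ be the corresponding parameter for $\mathcal D$ without example $i$, set to $0$ if it is undefined or has norm above $Cd/n$. It is independent of example $i$, and it equals $v_*$ if that example is not an SV. By Lemma 4(i), the expected number of $i$ with $|a_i^Tv^{(i)}|>L^2d/n+|t_i|/L$ is at most
$$Cn\int_0^\infty e^{-cL^2-cnr/(Ld)}\,dr\le CLd\,e^{-cL^2}.$$
So w.o.p. every example that is not an SV satisfies
$$\delta_i=(1+O(1/L))\,|t_i|+O(L^2d/n).\tag{15}$$

Almost surely there are at most $d+1$ SVs. Indeed, otherwise $d+2$ of them, including both classes, would have linearly dependent vectors $(x_i,1,y_i)$. For each nonconstant label pattern this is a null event.

By Lemma 4(ii) and Chernoff's bound, the order statistics of the $|t_i|$ of ranks $q\pm(d+1)$ are $(1+o(1))\,q/(2nf(0))$ w.o.p. Since $L^2d=o(q)$, (15) gives the same estimate for $\delta_{(q)}$. The threshold in step 4 is thus $(1+\varepsilon+o(1))\tau$.

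The output contains the SVs, which have minimal distance. By (15) it contains every other example with $|t_i|\le(1+\varepsilon/2)\tau$, and hence all PSVs by Thm. 7. By (15) and Thm. 7 it lies within $|t|\le(1+2\varepsilon)\tau$. The size bound follows from (14), Chernoff's bound and Cor. 8.

Finally, the output is an initial segment in the order of distance. Running the algorithm with a smaller tolerance and applying Cor. 8 gives the last assertion. ■

**Proof (of Cor. 10)** The density of $t$ is positive and continuous at $0$. Choose a fixed slab $|t|\le r$ so thin that both labels have conditional probability at least $1/3$. Given their number $n'$, the examples in it form a dataset $\mathcal D'$ that satisfies Assumption 3 with $\beta=1/3$. The number $n'$ grows linearly in $n$, so Cor. 8 counts the PSVs of $\mathcal D'$.

By Lemma 5, every function feasible for $\mathcal D'$ is $(t-v^Ta)/\eta$ with $\eta+\|v\|\le Cd/n'$. Keep the distribution fixed and let $n\to\infty$. With probability tending to one, $\max_i\|a_i\|$ grows at most logarithmically in $n$. Every such function then satisfies strictly the constraints of all examples outside the slab. Hence $\mathcal D$ and $\mathcal D'$ have the same PSVs. ■

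**Proof (of Cor. 11)** Use the model (12), whose hyperplanes are almost surely in general position. For a set $I$ of $k$ hyperplanes, let $\mathcal Q_I$ be the image, under $w\mapsto(u_i^Tw/\sqrt p)_{i\in I}$, of the cell defined by the other hyperplanes. Then $I$ determines a face of codimension $k$ exactly when $s_I\in\mathcal Q_I$.

By the radius bound in Lemma 15, w.o.p. no hyperplane with $s_i>p$ meets $\mathcal P$. The expected number of sets $I$ with all $s_i\le p$ is at most $p^{2k}$. In the multivariate Mecke formula [22], the cell defined by the other hyperplanes is a copy of $\mathcal P$ independent of the Gaussian vectors $(u_i)_{i\in I}$. Lemma 15 and the net argument used for (13) therefore show that w.o.p. all these sets $\mathcal Q_I$ lie between the balls of radii $(1\pm\varepsilon)\kappa\sqrt p$.

With probability tending to one, $s_i=i/p+o(\sqrt p)$ uniformly for $i\le4p^{3/2}$. Thus $N_k$ lies between the numbers of $k$-element sets of positive integers with Euclidean norm at most $(1\pm2\varepsilon)\kappa p^{3/2}$. The positive orthant of the unit ball has volume $\pi_k$, and $\varepsilon$ is arbitrary. Hence
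$$\frac{k!\,N_k}{(\kappa p^{3/2})^k}\to\pi_k\quad\text{in probability}.$$
Comparison with (1) gives the first claim. The second follows from $N_k/\binom{N_1}k\to\pi_k$ and bounded convergence. ■
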